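# Certifying min-sup-min robust solutions with few scenarios

Claude

*Autonomous unpublished manuscript*

In min-sup-min robust combinatorial optimization, the decision maker prepares $K$ solutions and uses the best feasible one once the scenario is known. Scenario generation solves this problem by replacing the uncertainty set with a growing finite subset. We ask how large this subset must be to certify optimality up to $\epsilon$, regardless of the number of feasible solutions. We consider affine data of bounded range on a convex uncertainty set of fixed dimension $d$. For $K\le d$, the worst-case answer is $\Theta(\epsilon^{-(d+K-2)/2})$. One set of scenarios, depending only on the uncertainty set, $K$ and $\epsilon$, attains this bound for all instances, and a single uncertain constraint makes it tight. The usual rule of adding a most violated scenario does not attain it: for every $2\le K<d$, there are instances with uncertain constraints on which this rule needs polynomially more iterations, however ties are broken. Finally, when $K=2$, $d\ge2$ and only the objective is uncertain, the optimal exponent is $\frac{d-1}{2}+\frac{1}{2(d-1)}$, up to logarithmic factors.

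*Key words:* robust optimization, K-adaptability, scenario generation, approximation of convex bodies

## 1. Introduction

Static robust optimization commits to one solution before the data are revealed. Min-max-min robustness (Buchheim and Kurtz 2017) and $K$-adaptability (Hanasusanto et al. 2015) reduce its conservatism by preparing $K$ solutions. Several exact algorithms for these models rely on a finite set of scenarios, to which a most violated scenario is added at each step (Goerigk et al. 2020, Subramanyam et al. 2020), as in column-and-constraint generation (Zeng and Zhao 2013).

Arslan et al. (2022) apply this scheme to the min-sup-min problem, in which the constraints may also be uncertain. They enumerate a set $X_0$ of solutions and solve each relaxation as a vertex $p$-center problem whose clients are the scenarios. The number of scenarios therefore determines both the number of relaxations and their size. They bound it by $|X_0|^K$ under a continuity assumption, and show that it is finite for any tolerance $\epsilon>0$. However, $X_0$ is typically huge, whereas the dimension $d$ of the uncertainty may be small: their knapsack instances have hundreds of items and four uncertain factors. This raises two questions. How many scenarios are needed in terms of $d$, $K$ and $\epsilon$ alone? Is the most violated scenario the right one to add?

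A packing argument, of the kind used by Mutapcic and Boyd (2009) for cutting-set methods, gives the bound $O(\epsilon^{-d})$. For $K=1$, the problem reduces to approximating a convex body by a polytope, which takes $\Theta(\epsilon^{-(d-1)/2})$ vertices (Dudley 1974, Bronshteyn and Ivanov 1975). This does not extend to $K\ge2$, because the worst scenario of a tuple of solutions need not be an extreme point. Work on scenario reduction (Goerigk and Khosravi 2022, Fairbrother et al. 2024) optimizes approximation guarantees for a given discrete set, and Kurtz (2024) bounds the number of solutions rather than that of scenarios. We are not aware of a sharp bound on the number of scenarios for $K\ge2$.

**Our contribution** We answer both questions for affine data of bounded range on convex sets of fixed dimension. Table 1 summarizes the results.

| Setting | Worst-case exponent of $1/\epsilon$ | Proposition |
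|---|---|---|
| Smallest certificate, $K\le d$, uncertain constraints allowed | $\frac{d+K-2}{2}$ | 2, 3 |
| Most violated rule, $2\le K<d$, uncertain constraints allowed | at least $\max\left\{\frac{d+K-2}{2}+\frac19,\ d-2-\frac{d-K-2}{2^K}\right\}$ | 4 |
| Smallest certificate, objective uncertainty, $K=d$ | $d-1$ | 5 |
| Smallest certificate, objective uncertainty, $3\le K<d$ | between $\frac{d+K-3}{2}$ and $\frac{d+K-2}{2}$ | 5 |
| Smallest certificate, objective uncertainty, $K=2\le d$ | $\frac{d-1}{2}+\frac1{2(d-1)}$, up to logarithms | 6 |

**Table 1** Number of scenarios needed for accuracy $\epsilon$.

Each additional solution thus costs a factor $\epsilon^{-1/2}$, and a change in the separation step achieves this rate. In contrast, when $\log_2 d\le K<d$, the exponent of the most violated rule is at least $d-3$, close to the packing bound, while the optimal exponent can be close to $d/2$. With objective uncertainty and $K=2$, scenarios adapted to the instance give a further polynomial saving for $d\ge3$.

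Our covering lemma is a variant of the cap covering of Arya et al. (2017). The trade-off between a volume and a polar volume, used for $K=2$, also appears in Arya et al. (2012). The analysis of the most violated rule leads to a version for flats of the minimal distance problem of Cohen et al. (2024), on which see also Logunov and Zakharov (2025) and Pohoata (2026). One of our two constructions for it borrows the use of square-difference-free sets from Hunter et al. (2026).

**Structure of the paper** Section 2 defines certificates and determines their worst-case size. Section 3 studies the most violated rule, and Section 4 treats objective uncertainty. We conclude in Section 5. Three geometric lemmas are proved in the appendices.

**Notations** We write $[n]=\{1,\dots,n\}$, $\mathbf x=(x^1,\dots,x^K)$ and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, the unit ball of $\mathbb R^m$ is $B^m$, and $B=B^d$. The oscillation of a function on a set is its maximum minus its minimum. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $d$, and $\epsilon$ is smaller than a constant depending on $d$.

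## 2. Methodological development

### 2.1. Problem definition

Let $X_0\subseteq\{0,1\}^n$ be nonempty. In scenario $\xi\in\Xi$, a solution $x\in X_0$ has cost $f(\xi,x)$, and it is feasible if $g_\ell(\xi,x)\le0$ for all $\ell\in[L]$. For $\tilde\Xi\subseteq\Xi$, define

$$v(\tilde\Xi)=\min_{\mathbf x\in X_0^K}\ \sup_{\xi\in\tilde\Xi}\ \min\{f(\xi,x^k): k\in[K],\ x^k\text{ feasible in }\xi\},\tag{1}$$

where $\min\emptyset=+\infty$. The min-sup-min problem is to compute $v(\Xi)$. The case $L=0$ is the min-max-min problem.

**Assumption 1.** *The set $\Xi\subset\mathbb R^d$ is compact and convex, with nonempty interior. For each $x\in X_0$, the functions $f(\cdot,x)$ and $g_\ell(\cdot,x)$ are affine and have oscillation at most $1$ on $\Xi$.*

We make this assumption throughout. The bound on the oscillation fixes the unit in which $\epsilon$ is measured. Since the assumption is affinely invariant, John's theorem allows us to suppose in all upper bounds that

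$$B\subseteq\Xi\subseteq dB.\tag{2}$$

All gradients then have norm at most $1/2$.

For lower bounds, we describe an instance by listing the affine functions of each solution. Any such list is realized by taking for $X_0$ a set of unit vectors. The oscillations will be $O(1)$, and normalizing them changes $\epsilon$ only by a constant factor.

### 2.2. Scenario generation

Following Subramanyam et al. (2020) and Arslan et al. (2022), the *violation* of $\mathbf x$ at level $v$ is

$$S(\xi,v,\mathbf x)=\min_{k\in[K]}\max\{f(\xi,x^k)-v,\ g_1(\xi,x^k),\dots,g_L(\xi,x^k)\},\qquad S(v,\mathbf x)=\max_{\xi\in\Xi}S(\xi,v,\mathbf x).\tag{3}$$

We call the inner maximum the violation of $x^k$.

> **Algorithm 1: Scenario generation with tolerance $\epsilon$.**
> Start from $\tilde\Xi=\{\xi^0\}$ and repeat:
> 1. Compute $\tilde v=v(\tilde\Xi)$ and an optimal tuple $\tilde{\mathbf x}$ in (1).
> 2. Stop if $\tilde v=+\infty$ or $S(\tilde v,\tilde{\mathbf x})\le\epsilon$.
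> 3. Add to $\tilde\Xi$ a scenario $\xi$ such that $S(\xi,\tilde v,\tilde{\mathbf x})>0$.

The *most violated rule*, used by Arslan et al. (2022), takes a maximizer of $S(\cdot,\tilde v,\tilde{\mathbf x})$ in Step 3. This function is $\frac12$-Lipschitz under (2) and nonpositive on $\tilde\Xi$. The added scenarios are therefore $2\epsilon$ apart, and there are $O(\epsilon^{-d})$ of them.

We call a finite nonempty set $\tilde\Xi\subseteq\Xi$ an *$\epsilon$-certificate* if $v(\tilde\Xi)=+\infty$, or if $S(v(\tilde\Xi),\mathbf x)\le\epsilon$ for some $\mathbf x\in X_0^K$. For $L=0$, this means that $v(\tilde\Xi)\ge v(\Xi)-\epsilon$. Algorithm 1 always ends with an $\epsilon$-certificate, so a lower bound on the size of certificates applies to every rule in Step 3.

**Example 1.** Let $\Xi=B$, let $u,w$ be orthonormal, and consider two solutions with costs $(u\pm w)^\top\xi$. The better one costs $u^\top\xi-|w^\top\xi|$. The scenarios within $\epsilon$ of the worst case form a region of width about $\epsilon$ in the directions $u$ and $w$, and about $\sqrt\epsilon$ in all others. For a single solution, the region would be thin in only one direction.

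### 2.3. A universal set of scenarios

We cover the boundary of a slightly shrunken copy of $\Xi$ by small boxes, and place the scenarios on their low-dimensional faces. The following lemma is proved in Appendix A.

**Lemma 1.** *Assume (2) and let $0<\delta\le1/2$. The boundary of $(1-\delta)\Xi$ can be covered by $O(\delta^{-(d-1)/2})$ parallelepipeds that are contained in $\Xi$ and have diameter at most $\sqrt\delta$.*

**Proposition 1.** *Assume (2), and let $K\le d$ and $0<\epsilon\le\delta\le1/2$. There is a set $N(\epsilon,\delta)\subset\Xi$ of $O(\delta^{-(d-K)/2}\epsilon^{-(K-1)})$ points such that, for all affine functions $h_1,\dots,h_K$ of oscillation at most $1$ on $\Xi$,*

$$\max_{\xi\in N(\epsilon,\delta)}\min_{k\in[K]} h_k(\xi)\ \ge\ \max_{\xi\in(1-\delta)\Xi}\min_{k\in[K]} h_k(\xi)-\epsilon .$$

*Proof.* In each $(K-1)$-dimensional face of each parallelepiped of Lemma 1, choose $O((\sqrt\delta/\epsilon)^{K-1})$ points so that every point of the face is within distance $\epsilon$ of one of them. Their union $N(\epsilon,\delta)$ has the stated size.

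Any linear space of dimension at least $K$ contains a nonzero direction along which $h_1,\dots,h_K$ have the same slope, since this imposes $K-1$ linear equations. Reversing the direction if needed, $\min_kh_k$ does not decrease along it.

As $K\le d$, some maximizer of $\min_k h_k$ over $(1-\delta)\Xi$ therefore lies on the boundary of that set, and hence in one of the parallelepipeds. While the point lies in the relative interior of a face of dimension at least $K$, we move it in the same way to the relative boundary of that face. We reach a face of dimension at most $K-1$ without decreasing $\min_kh_k$. Rounding to $N(\epsilon,\delta)$ then loses at most $\epsilon$. □

**Proposition 2.** *Let $K\le d$. There is a set $N\subset\Xi$ of $O(\epsilon^{-(d+K-2)/2})$ scenarios, depending only on $\Xi$, $K$ and $\epsilon$, such that for every instance on $\Xi$, every $v\in\mathbb R$ and every $\mathbf x\in X_0^K$,*

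$$\max_{\xi\in N}S(\xi,v,\mathbf x)\ge S(v,\mathbf x)-\epsilon.\tag{4}$$

*Consequently, Step 3 can always choose its scenario in $N$, and Algorithm 1 then adds $O(\epsilon^{-(d+K-2)/2})$ scenarios.*

*Proof.* Take $N=N(\epsilon/2,\epsilon/2)$. Let $\xi^*$ maximize $S(\cdot,v,\mathbf x)$, and let $h_k$ be the affine function attaining the inner maximum of (3) for $x^k$ at $\xi^*$. Then $S(\cdot,v,\mathbf x)\ge\min_kh_k$, with equality at $\xi^*$. Since $0\in\Xi$, we have $h_k((1-\epsilon/2)\xi^*)\ge h_k(\xi^*)-\epsilon/2$. Proposition 1 now gives (4).

If the algorithm does not stop in Step 2, then (4) provides a point of $N$ with positive violation. This point is not yet in $\tilde\Xi$, so at most $|N|$ scenarios are added. □

We remark that one need not scan $N$. The two proofs turn a most violated scenario into a suitable point of $N$ by shrinking it, moving it to a face, and rounding it.

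### 2.4. A matching lower bound

Our constructions use the polytope

$$T=\Big\{t\in[-2K,2K]^K:\sum_kt_k=0\Big\},$$

viewed as a body of dimension $K-1$. They also use a set $U_m(\theta)$ of $\Omega(\theta^{-(m-1)/2})$ unit vectors $u\in\mathbb R^m$, with $u_1\ge3/4$, whose caps $\{y\in B^m:u^\top y\ge1-\theta\}$ are pairwise disjoint. Such a set exists because each cap lies within distance $\sqrt{2\theta}$ of $u$.

**Proposition 3.** *For every $1\le K\le d$, there is a feasible instance with $L=1$ in which every $\epsilon$-certificate has $\Omega(\epsilon^{-(d+K-2)/2})$ scenarios.*

*Proof.* Let $m=d-K+1$, $\theta=2K\epsilon$ and $\Xi=B^m\times T$, with points $(y,t)$. For $k\in[K]$, $\tau\in\theta\mathbb Z\cap[-1,1]$ and $u\in U_m(\theta)$, create a solution of *type* $k$ with

$$g=t_k-\tau y_1,\qquad f=t_k-\tau y_1+u^\top y-1+\theta .$$

Add a backup solution with $f=1$ and $g=0$, which makes the instance feasible.

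We first show that $S(0,\mathbf x)\ge\theta/K=2\epsilon$ for every tuple $\mathbf x$. If some type is missing from $\mathbf x$, take $y=0$ and $t_k=1$ for all other types. Every member then has violation at least $1$.

Otherwise, $\mathbf x$ has one solution $(k,\tau_k,u^k)$ of each type. Denote its functions by $f^k$ and $g^k$, and let $\sigma=\sum_k\tau_k$.

- If $\sigma\ne0$, take $y=-\operatorname{sign}(\sigma)e_1$ and $t_k=\tau_ky_1+|\sigma|/K$. Then $g^k=|\sigma|/K\ge\theta/K$ for all $k$.
- If $\sigma=0$, take $y=u^1$ and $t_k=\tau_ky_1+\theta/K$ for $k\ge2$, with $t_1$ determined by $\sum_kt_k=0$. Then $f^1=\theta/K$, and $g^k=\theta/K$ for $k\ge2$.

As $S(v,\mathbf x)$ is nonincreasing in $v$, every certificate satisfies $v(\tilde\Xi)>0$.

Now consider the tuples with one solution of each type, $\sigma=0$ and a common vector $u$. There are $\Omega(\theta^{-(m-1)/2-(K-1)})=\Omega(\epsilon^{-(d+K-2)/2})$ of them. For each of them, $\tilde\Xi$ must contain a scenario in which every $k$ satisfies $g^k>0$ or $f^k>0$.

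Fix such a scenario. Since $\sum_kg^k=0$, some $g^k$ is nonpositive. The corresponding $f^k$ is then positive, so $u^\top y>1-\theta$. This determines $u$ and implies $y_1\ge1/2$. Moreover, $f^k\le g^k+\theta$ gives $g^k>-\theta$ for all $k$, and hence $|g^k|<K\theta$. This leaves $O(1)$ values for each $\tau_k$. One scenario thus serves only $O(1)$ of these tuples. □

## 3. Adding the most violated scenario

The set $N$ is small because each of its points cuts off many tuples. A most violated scenario may instead cut off only the tuple that produced it. For $2\le K<d$, define

$$\omega=\max\left\{\frac{d+K-2}{2}+\frac19,\quad d-2-\frac{d-K-2}{2^K}\right\}.$$

**Proposition 4.** *For every $2\le K<d$, there is a feasible instance with $L\le2Kd$ on which Algorithm 1, started from the centre of $\Xi$ and using the most violated rule, adds $\Omega(\epsilon^{-\omega})$ scenarios. This holds however ties are broken in Steps 1 and 3.*

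The proof needs many flats, each passing through a marked point and staying away from the other marked points. They are provided by the next lemma, proved in Appendix B.

**Lemma 2.** *Let $2\le K<d$, $m=d-K+1$ and $\beta=1/(100K)$. For all small $\delta$, there is a family of $\Omega(\delta^{-\omega})$ pairs $(u,A)$, where $u\in\mathbb R^m$ is a unit vector within distance $\beta$ of $e_m$ and $A\in\mathbb R^{(K-1)\times m}$ has rows of norm at most $\beta$, such that any two distinct pairs $(u,A)$ and $(u',A')$ satisfy*

$$|u-u'|\ge\sqrt\delta/4\quad\text{or}\quad\|(A'-A)u'\|_\infty\ge\delta/8 .$$

*Proof of Proposition 4.* Let $\kappa=1/(4K\sqrt m)$ and $\theta=2K\epsilon/\kappa$. Apply Lemma 2 with $\delta=(32+8\sqrt m)\theta$. Rotate $\mathbb R^m$ so that $e_m$ goes to $(1,\dots,1)/\sqrt m$, and round all entries of the matrices to the nearest multiple of $\theta$. We obtain a family $\Sigma$ of $\Omega(\epsilon^{-\omega})$ pairs. They satisfy $\|u\|_\infty\le0.72$, the rows $\alpha_1,\dots,\alpha_{K-1}$ of $A$ have norm at most $1/(20K)$, and distinct pairs satisfy

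$$u^\top u'\le1-\theta\quad\text{or}\quad\|(A'-A)u'\|_\infty\ge\theta.\tag{5}$$

*The instance.* Let $\Xi=B^m\times[-1,1]^{K-1}$, with points $(y,t)$. For an affine function $z$, define

$$\Lambda[z]=\max\{\kappa z,\ z+\|y\|_\infty-1\}.$$

The condition $\Lambda[z]\le0$ consists of $2m+1$ affine constraints and is equivalent to $z\le0$. The redundant constraints control where the violation is largest. Indeed,

- $\Lambda[z]\ge z$ when $y=\pm e_i$;
- $\Lambda[z]_+=\kappa z_+$ when $\|y\|_\infty\le3/4$ and $z\le1/4$.

For each $j<K$ and each vector $\alpha$ that occurs as a $j$-th row in $\Sigma$, create a solution of type $j$ with the condition $\Lambda[t_j-\alpha^\top y]\le0$. For each $(u,A)\in\Sigma$, write $z_j=t_j-\alpha_j^\top y$ and create a solution of type $K$ with the conditions

$$\Lambda[-z_j]\le0\quad(j<K),\qquad \kappa\Big(u^\top y-1+\theta-\sum_{j<K}z_j\Big)\le0 .$$

These solutions have cost $0$. Add an always feasible backup solution of cost $1$, and repeat constraints so that all solutions have the same number of them. All violations below are taken at level $0$. Define

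$$Z=\{(y,t)\in\Xi:\|y\|_\infty\le3/4,\ \|t\|_\infty\le1/(10K)\}.$$

On $Z$, we have $|t_j-\alpha^\top y|\le3/(20K)$ for every row $\alpha$. The second property of $\Lambda$ therefore applies, and every solution other than the backup has violation at most $1/4$.

*Matched tuples.* The matched tuple of $(u,A)$ consists of its solution of type $K$ and the solutions of types $j<K$ given by the rows of $A$. Its members are all infeasible exactly on

$$R_{u,A}=\Big\{(y,t)\in\Xi:\ z_j>0\ \ (j<K),\quad\sum_{j<K}z_j<u^\top y-1+\theta\Big\}.$$

On this set, $u^\top y>1-\theta$ and $0<z_j<\theta$, so $R_{u,A}\subseteq Z$. The violation of the tuple there equals

$$\kappa\min\Big\{z_1,\dots,z_{K-1},\ u^\top y-1+\theta-\sum_jz_j\Big\}.$$

These $K$ terms sum to $u^\top y-1+\theta\le\theta$. Hence the unique most violated scenario is $\big(u,\ Au+\frac\theta K(1,\dots,1)\big)$, with violation $\kappa\theta/K=2\epsilon$. By (5), it lies in no other region $R_{u',A'}$.

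*Other tuples.* We show that any other tuple with a non-backup member has violation greater than $\epsilon$, attained only outside $Z$.

Suppose first that a type is missing. Take $y=e_1$ and $t=(1,\dots,1)$, except that $t_j=-1$ if the missing type is $j<K$. The violation there is at least $1/2$, whereas it is at most $1/4$ on $Z$.

Otherwise, the tuple consists of a pair $(u,A)$ and rows $\alpha'_1,\dots,\alpha'_{K-1}$, with $\Delta=\max_j\|\alpha_j-\alpha_j'\|_\infty\ge\theta$. Choose $j$ and $y=\pm e_i$ such that $(\alpha_j-\alpha'_j)^\top y=\Delta$. Set $t_j=(\alpha_j+\alpha'_j)^\top y/2$, and set the other coordinates of $t$ to $1$. The violation there is at least $\Delta/2>\epsilon$.

On the other hand, a point of $Z$ with positive violation satisfies $t_j>\alpha_j'^\top y$ for all $j$, so that $-z_j\le\sqrt m\Delta$. The solution of type $K$ then has violation at most

$$\kappa\max\{\sqrt m\Delta,\ \theta+(K-1)\sqrt m\Delta\}\le\kappa K\sqrt m\Delta=\Delta/4 .$$

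*The run.* The centre of $\Xi$ lies in no region $R_{u,A}$. As long as some region is disjoint from $\tilde\Xi$, we have $\tilde v=0$, so $\tilde{\mathbf x}$ has a non-backup member. By the above, the algorithm does not stop, and it adds a scenario lying in at most one region. It therefore adds at least $|\Sigma|$ scenarios. □

## 4. Special case of objective uncertainty

We now let $L=0$. A certificate must then contain, for every tuple, a scenario in which all its members cost at least $v(\Xi)-\epsilon$. The sets

$$\{\xi\in\Xi:f(\xi,x)\ge v(\Xi)\},\qquad x\in X_0,$$

are convex, and any $K$ of them intersect. For $K>d$, Helly's theorem therefore gives a certificate with one scenario. This is the known fact that $d+1$ solutions suffice (Buchheim and Kurtz 2017, Kurtz 2024). For $K=1$, the exponent $(d-1)/2$ of Proposition 2 is tight, as shown by the costs $u^\top\xi$ on $B$ with $u\in U_d(\epsilon)$.

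### 4.1. Any number of solutions

**Proposition 5.** *Let $2\le K\le d$. There is an instance with $L=0$ in which every $\epsilon$-certificate has $\Omega(\epsilon^{-(d+K-3)/2})$ scenarios if $K<d$, and $\Omega(\epsilon^{-(d-1)})$ scenarios if $K=d$. The latter bound matches Proposition 2.*

*Proof.* Let $\theta=4K\epsilon$ and $\Xi=[-1,1]\times B^{d-K}\times T$, with points $(w,y,t)$.

- Solutions of type $k\ge2$ have costs $t_k-\tau w$, for $\tau\in\theta\mathbb Z\cap[-1,1]$.
- Solutions of type $1$ have costs $t_1-\tau w+u^\top y-1$, for $\tau\in\theta(\mathbb Z+\frac12)\cap[-1,1]$ and $u\in U_{d-K}(\theta)$.

If $K=d$, omit $y$, $u$ and the term $u^\top y-1$.

A tuple missing a type has all costs at least $1$ when $w=0$, $y=0$ and $t_k=2$ for the other types. A tuple with one solution of each type has $\sigma=\sum_k\tau_k\in\theta(\mathbb Z+\frac12)$. All its costs equal $|\sigma|/K$ at $w=-\operatorname{sign}\sigma$, $y=u$ and $t_k=\tau_kw+|\sigma|/K$. Hence $v(\Xi)\ge\theta/(2K)=2\epsilon$.

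For each tuple with $\sigma=-\theta/2$, a certificate thus contains a scenario in which all $K$ costs are at least $\theta/(4K)$. Their sum is $\theta w/2+u^\top y-1\le\theta/2$. It follows that $w\ge1/2$, $u^\top y\ge1-\theta/4$ and $|t_k-\tau_kw|\le\theta$ for all $k$. One scenario therefore serves $O(1)$ such tuples. Their number is $\Omega(\theta^{-(K-1)-(d-K-1)/2})$ if $K<d$, and $\Omega(\theta^{-(K-1)})$ if $K=d$. □

### 4.2. Two solutions

For $K=2<d$, Propositions 2 and 5 place the exponent between $(d-1)/2$ and $d/2$. Neither endpoint is the answer.

**Proposition 6.** *Let $L=0$, $K=2$, $d\ge2$ and*

$$\gamma=\frac{d-1}{2}+\frac{1}{2(d-1)} .$$

*Every instance has an $\epsilon$-certificate with $O(\epsilon^{-\gamma}\log(1/\epsilon))$ scenarios. In some instances, every $\epsilon$-certificate has $\Omega(\epsilon^{-\gamma}/\log(1/\epsilon))$ scenarios.*

The upper bound exploits the fact that the sets above intersect pairwise. The next lemma, proved in Appendix C, turns this fact into a distribution of scenarios that gives large probability to the pairwise intersections of small volume.

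**Lemma 3.** *Assume (2). Let $\mathcal F$ be a finite nonempty family of affine functions of oscillation at most $1$ on $\Xi$. Suppose that any two of the caps $C_h=\{\xi\in\Xi:h(\xi)\ge0\}$, $h\in\mathcal F$, not necessarily distinct, intersect. Then there is a probability measure $\mu$ on $\Xi$ such that, for all $h_1,h_2\in\mathcal F$ and $0<\epsilon\le1$, the set*

$$R=\{\xi\in\Xi:h_1(\xi)\ge-\epsilon,\ h_2(\xi)\ge-\epsilon\}$$

*satisfies $\mu(R)\operatorname{vol}(R)=\Omega(\epsilon^d)$.*

*Proof of Proposition 6.* For the upper bound, apply Lemma 3 to the functions $f(\cdot,x)-v(\Xi)$, with tolerance $\epsilon/2$. Let $\delta=\frac12\epsilon^{(d-2)/(d-1)}$. Consider a pair of solutions and its set $R$.

If $R$ meets $(1-\delta)\Xi$, then by Proposition 1 the set $N(\epsilon/2,\delta)$ contains a scenario in which both costs are at least $v(\Xi)-\epsilon$. This set has size $O(\delta^{-(d-2)/2}\epsilon^{-1})=O(\epsilon^{-\gamma})$.

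Otherwise, $R$ lies in the layer $\Xi\setminus(1-\delta)\Xi$, whose volume is $O(\delta)$. Let $\nu$ be the uniform distribution on this layer. Lemma 3 gives

$$\frac{\mu(R)+\nu(R)}2\ge\sqrt{\mu(R)\nu(R)}=\Omega\big(\sqrt{\epsilon^d/\delta}\big)=\Omega(\epsilon^\gamma).$$

We now use the $\epsilon$-net theorem (Haussler and Welzl 1987, Blumer et al. 1989). It states that, for any probability measure, any finite family of measurable sets of bounded VC-dimension and any $p\le1/2$, there are $O(p^{-1}\log p^{-1})$ points meeting all sets of measure at least $p$. Intersections of two halfspaces have bounded VC-dimension. Hence $O(\epsilon^{-\gamma}\log(1/\epsilon))$ scenarios meet all the remaining sets $R$. Together with $N(\epsilon/2,\delta)$, they form a certificate.

For the lower bound, Proposition 5 covers $d=2$, so let $m=d-1\ge2$. Set $s=c\,\epsilon^{1/m}$ for a small constant $c>0$. We need a set $P\subset\frac12B^m$ of $\Omega(1/\epsilon)$ points, at mutual distances at least $2s$, such that every slab of width $4\epsilon$ contains $O(\log(1/\epsilon))$ of them.

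Draw $M=\lceil1/\epsilon\rceil$ independent uniform points in $\frac12B^m$. The expected number of pairs closer than $2s$ is at most $M^2(4s)^m/2\le M/10$. With probability at least $4/5$, deleting at most $M/2$ points therefore removes all such pairs. Inside the ball, every slab of width $4\epsilon$ lies in one of $\epsilon^{-O(1)}$ fixed slabs of width $O(\epsilon)$, each containing $O(1)$ points in expectation. Chernoff's inequality and a union bound give the slab property with probability tending to $1$. Thus $P$ exists.

Let $\Xi=B^m\times[-2,2]$, with points $(y,t)$, and let $U=U_m(2\epsilon/s)$. The solutions have costs

$$f_p=t-p^\top y\quad(p\in P),\qquad f_{p,u}=p^\top y-t+s(u^\top y-1)\quad(p\in P,\ u\in U).$$

Two costs of the same kind are both positive at one of the scenarios $(0,\pm2)$. For a pair $f_{p'},f_{p,u}$, the separation of $P$ gives $|p+su-p'|\ge s$. Taking for $y$ the unit vector in the direction $p+su-p'$, and $t=p'^\top y$, makes both costs nonnegative. Hence $v(\Xi)\ge0$.

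For each $(p,u)$, a certificate thus contains a scenario with $f_p\ge-\epsilon$ and $f_{p,u}\ge-\epsilon$. These inequalities imply

$$u^\top y\ge1-2\epsilon/s,\qquad|t-p^\top y|\le\epsilon .$$

The first determines $u$ and gives $|y|\ge1/2$. The second then confines $p$ to a slab of width $4\epsilon$. One scenario therefore serves $O(\log(1/\epsilon))$ pairs $(p,u)$, out of

$$|P||U|=\Omega\big(\epsilon^{-1}(s/\epsilon)^{(m-1)/2}\big)=\Omega(\epsilon^{-\gamma}).\qquad\square$$

## 5. Concluding remarks

For affine data and $K\le d$, the number of scenarios needed to certify a min-sup-min solution is $\Theta(\epsilon^{-(d+K-2)/2})$ in the worst case. Scenario generation achieves this rate when its scenarios are moved to a fixed set. With uncertain constraints and $2\le K<d$, the most violated rule can be polynomially slower. These are worst-case statements over convex sets of fixed dimension, and we make no claim about practical running times.

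Three questions remain open. With objective uncertainty and $3\le K<d$, our exponents differ by $1/2$. For the most violated rule, the exact exponent lies between $\omega$ and $d$, and our lower bound relies on uncertain constraints. Finally, we have not determined the size of certificates when the constraints are uncertain and $K>d$.

## References

Arslan AN, Poss M, Silva M (2022) Min-sup-min robust combinatorial optimization with few recourse solutions. *INFORMS J. Comput.* 34(4):2212–2228.

Arya S, da Fonseca GD, Mount DM (2012) Polytope approximation and the Mahler volume. *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 29–42.

Arya S, da Fonseca GD, Mount DM (2017) On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* 58(4):849–870.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* 36(4):929–965.

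Bronshteyn EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. *Siberian Math. J.* 16(5):852–853.

Buchheim C, Kurtz J (2017) Min–max–min robust combinatorial optimization. *Math. Program.* 163(1):1–23.

Cohen A, Pohoata C, Zakharov D (2024) Lower bounds for incidences. arXiv:2409.07658.

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10(3):227–236.

Fairbrother J, Goerigk M, Khosravi M (2024) Problem-driven scenario reduction and scenario approximation for robust optimization. arXiv:2410.08863.

Goerigk M, Khosravi M (2022) Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499.

Goerigk M, Kurtz J, Poss M (2020) Min-max-min robustness for combinatorial problems with discrete budgeted uncertainty. *Discrete Appl. Math.* 285:707–725.

Hanasusanto GA, Kuhn D, Wiesemann W (2015) K-adaptability in two-stage robust binary programming. *Oper. Res.* 63(4):877–891.

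Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2:127–151.

Hunter Z, Pohoata C, Verstraete J, Zhang S (2026) Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

Kurtz J (2024) Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

Logunov A, Zakharov D (2025) A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509.

Mutapcic A, Boyd S (2009) Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim. Methods Softw.* 24(3):381–406.

Nesterov Y, Nemirovskii A (1994) *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM).

Pohoata C (2026) The sharp exponent for the minimal distance problem. arXiv:2607.20422.

Ruzsa IZ (1984) Difference sets without squares. *Period. Math. Hungar.* 15(3):205–209.

Subramanyam A, Gounaris CE, Wiesemann W (2020) K-adaptability in two-stage mixed-integer robust optimization. *Math. Program. Comput.* 12(2):193–224.

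Zeng B, Zhao L (2013) Solving two-stage robust optimization problems using a column-and-constraint generation method. *Oper. Res. Lett.* 41(5):457–461.

## Appendix A: Proof of Lemma 1

We use the following facts from Nesterov and Nemirovskii (1994, Chapter 2). The interior of $\Xi$ has a self-concordant barrier $F$ with parameter $\vartheta=O(d)$, and

$$\nabla F(\xi)^\top(\zeta-\xi)\le\vartheta\quad\text{for all }\xi\in\operatorname{int}\Xi,\ \zeta\in\Xi .$$

The function $\Phi(\xi)=F(\xi)+|\xi|^2/(2\delta)$ is also self-concordant. Write $\|h\|_\xi=(h^\top\nabla^2\Phi(\xi)h)^{1/2}$ and $E(\xi,\rho)=\{\zeta:\|\zeta-\xi\|_\xi\le\rho\}$. For $\rho<1$, we have $E(\xi,\rho)\subset\operatorname{int}\Xi$ and

$$(1-\rho)\|h\|_\xi\le\|h\|_\zeta\le\frac{\|h\|_\xi}{1-\rho}\qquad\text{for all }\zeta\in E(\xi,\rho),\ h\in\mathbb R^d.\tag{6}$$

Let $\rho=1/(8\sqrt d)$. Consider points $\xi_1,\dots,\xi_M$ on the boundary of $(1-\delta)\Xi$ whose ellipsoids $E_i=E(\xi_i,\rho)$ are pairwise disjoint. We first bound $M$.

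If $\zeta=\xi_i+h\in E_i$, then $\xi_i\pm2h\in\Xi$. The identities

$$\zeta=\tfrac12\xi_i+\tfrac12(\xi_i+2h),\qquad\xi_i=\tfrac23\zeta+\tfrac13(\xi_i-2h)$$

show that $\zeta\in(1-\delta/2)\Xi$ and $\zeta\notin(1-2\delta)\Xi$. Hence $\sum_i\operatorname{vol}(E_i)=O(\delta)$.

Moreover, $\zeta+\frac\delta2B\subseteq\Xi$, so $|\nabla F(\zeta)|\le2\vartheta/\delta$ and $|\nabla\Phi(\zeta)|=O(1/\delta)$. Since $\nabla\Phi$ is injective, it follows that $\sum_i\operatorname{vol}(\nabla\Phi(E_i))=O(\delta^{-d})$.

By (6) and a change of variables,

$$\operatorname{vol}(E_i)\operatorname{vol}(\nabla\Phi(E_i))\ge(1-\rho)^{2d}\operatorname{vol}(E_i)^2\det\nabla^2\Phi(\xi_i)=\Omega(1).$$

The Cauchy–Schwarz inequality now gives $M=O(\sqrt{\delta\cdot\delta^{-d}})=O(\delta^{-(d-1)/2})$.

Take such a family that is maximal. For any point $\xi$ on the boundary of $(1-\delta)\Xi$, the ellipsoid $E(\xi,\rho)$ meets some $E_i$. Applying (6) twice yields

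$$\|\xi-\xi_i\|_{\xi_i}\le\rho+\rho/(1-\rho)^2\le3\rho .$$

Each ellipsoid $E(\xi_i,3\rho)$ lies in a parallelepiped contained in $E(\xi_i,3\rho\sqrt d)=E(\xi_i,3/8)\subset\Xi$. This parallelepiped has diameter at most $\sqrt\delta$, because $\|h\|_{\xi_i}\ge|h|/\sqrt\delta$. □

## Appendix B: Proof of Lemma 2

We give one construction for each term in the definition of $\omega$. Let $c=\beta/6$ and $r_j=\delta^{1-2^{-j}}$. Then $r_0=1$, $r_1=\sqrt\delta$ and $r_{j+1}^2=\delta r_j$.

A pair $(u,A)$ is specified by vectors $p_j\in r_j\mathbb Z^{m-1}$ with $|p_j|\le cr_{j-1}$, for $j\in[K]$, and by numbers $\tau_j\in[-c,c]$, for $j\in[K-1]$. Let $p=\sum_jp_j$ and $q_j=\sum_{i>j}p_i$. For small $\delta$, we have $|p|\le2c$ and $|q_j|\le2cr_j$. Set $u=(p,1)/|(p,1)|$, and define the rows of $A$ by

$$\alpha_j^\top(w,1)=\tau_j+\frac{|q_j|^2+2q_j^\top(w-p)}{r_j}\qquad\text{for all }w\in\mathbb R^{m-1}.$$

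Then $|u-e_m|\le2c\le\beta$ and $|\alpha_j|\le6c=\beta$.

Consider two specifications, the second marked with primes. If $p_1\ne p_1'$, then $|p-p'|\ge r_1/2$, and so $|u-u'|\ge|p-p'|/2\ge\sqrt\delta/4$, as required. If $p_i=p'_i$ for all $i\le j$, where $1\le j<K$, then $p'-p=q_j'-q_j$, and hence

$$(\alpha'_j-\alpha_j)^\top(p',1)=\tau_j'-\tau_j+\frac{|p'-p|^2}{r_j}.\tag{7}$$

As $|(p',1)|\le2$, it remains to find, when $p_1=p_1'$, such an index $j$ for which (7) has absolute value at least $\delta/4$.

*First construction.* Allow all vectors $p_j$ as above, and all $\tau_j\in r_j\mathbb Z\cap[-c,c]$.

If $p_j=p_j'$ for all $j$, then some $\tau_j$ differs, and (7) has absolute value at least $r_j\ge\delta$. Otherwise, let $j+1\ge2$ be the first index at which the vectors differ. Then $r_{j+1}/2\le|p-p'|\le4cr_j$, so

$$\delta/4\le|p-p'|^2/r_j\le r_j/2 .$$

Since $\tau_j'-\tau_j\in r_j\mathbb Z$, the absolute value of (7) is at least $\delta/4$.

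The number of pairs is $\Omega\big(r_K^{-(m-1)}\prod_{j<K}r_j^{-1}\big)$. Its exponent is

$$(d-K)(1-2^{-K})+K-2+2^{1-K}=d-2-\frac{d-K-2}{2^K}.$$

*Second construction.* Let $M=\lfloor c\delta^{-1/4}\rfloor$. By Ruzsa (1984), there is a set $\mathcal A\subseteq[M^2]$ of size $\Omega((M^2)^{0.73})$ in which no two elements differ by a nonzero square.

Allow all $p_1$ as above, $p_2=ir_2e_1$ with $i\in[M]$, and $p_j=0$ for $j\ge3$. Within $[-c,c]$, allow $\tau_1\in r_1\mathbb Z+\delta a$ with $a\in\mathcal A$, and $\tau_j\in\delta\mathbb Z$ for $j\ge2$.

If $p_1=p_1'$, then (7) with $j=1$ belongs to

$$r_1\mathbb Z+\delta\big(a'-a+(i'-i)^2\big).$$

The second term has absolute value at most $2\delta M^2\le r_1/2$, and it vanishes only if $i=i'$ and $a=a'$. Hence (7) has absolute value at least $\delta$, unless $p=p'$ and $\tau_1=\tau_1'$. In that case some $\tau_j$ with $j\ge2$ differs, and (7) for this $j$ gives the same bound.

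The number of pairs is $\Omega\big(r_1^{-(m-1)}\cdot M\cdot r_1^{-1}|\mathcal A|\cdot\delta^{-(K-2)}\big)$. Its exponent is at least

$$\frac{d-K}2+\frac14+\frac12+\frac{0.73}2+K-2=\frac{d+K-2}{2}+0.115>\frac{d+K-2}2+\frac19.\qquad\square$$

## Appendix C: Proof of Lemma 3

*The measure.* Define

$$\phi(z)=\min_{h\in\mathcal F}\ \max_{\xi\in C_h}z^\top\xi .$$

This function is Lipschitz and positively homogeneous. Call $z$ *regular* if $\phi$ and the support functions of all the caps are differentiable at $z$. Regular points form a cone of full measure.

At a regular point, $\xi(z):=\nabla\phi(z)$ is the gradient of a support function attaining the minimum. Hence $\xi(z)\in\Xi$ and $\phi(z)=z^\top\xi(z)$. Let $\mu$ be the distribution of $\xi(z)$ for $z$ uniform in $2B$.

Fix $h_1,h_2\in\mathcal F$, with gradients $a_1,a_2$ and caps $C_1,C_2$. Since every cap meets $C_2$,

$$\min_{\xi\in C_2}z^\top\xi\le\phi(z)\le\max_{\xi\in C_1}z^\top\xi\qquad\text{for all }z.\tag{8}$$

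*Reductions.* If $h_1>-\epsilon$ throughout $R$, convexity gives $R=\{\xi\in\Xi:h_2(\xi)\ge-\epsilon\}$, and we may replace $h_1$ by $h_2$. The same holds with the indices exchanged, and the case $R=\Xi$ is trivial. We may thus assume that both functions take the value $-\epsilon$ on $R$.

The oscillation of $h_i$ on $R$ is then $H_i=\max_Rh_i+\epsilon\ge\epsilon$. Relabel so that $H_1\ge H_2$. Let $\xi^*$ be the midpoint of a maximizer of $h_1$ and a maximizer of $h_2$ over $R$. Then $h_i(\xi^*)+\epsilon\ge H_i/2$ for $i=1,2$.

Let $\eta=\epsilon/32$ and

$$D=\{e\in\mathbb R^d:|e^\top(\xi-\xi')|\le\eta\text{ for all }\xi,\xi'\in R\}.$$

For any $\zeta\in C_1\cap C_2$, the set $R$ contains $(1-\epsilon)\zeta+\epsilon\Xi$, and hence a ball of radius $\epsilon$. Therefore $D\subseteq B$. By John's theorem, there is a centred ellipsoid $E$ such that a translate of $R$ lies between $E$ and $dE$. Then $D$ contains $\frac{\eta}{2d}E^\circ$, where $E^\circ$ is the polar of $E$. Since $\operatorname{vol}(E)\operatorname{vol}(E^\circ)=\operatorname{vol}(B)^2$, we obtain

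$$\operatorname{vol}(D)\operatorname{vol}(R)=\Omega(\epsilon^d).$$

It thus suffices to show that the cone $G=\{z\text{ regular}:\xi(z)\in R\}$ satisfies $\operatorname{vol}(G\cap2B)\ge\operatorname{vol}(D)/2$.

For $\xi\in\Xi$, let $\lambda(\xi)=\max_i2(-\epsilon-h_i(\xi))_+/H_i$. The point $\xi^*+(\xi-\xi^*)/(1+\lambda(\xi))$ belongs to $R$, so

$$|e^\top(\xi-\xi^*)|\le\eta(1+\lambda(\xi))\qquad\text{for all }e\in D,\ \xi\in\Xi.\tag{9}$$

*A segment of directions.* For $e\in D$ and $\tau\in[0,1]$, define

$$\ell_\tau(\xi)=-(1-\tau)h_1(\xi)+\tau h_2(\xi)+e^\top(\xi-\xi^*).$$

Its gradient is $z(\tau)=-(1-\tau)a_1+\tau a_2+e$. By Fubini's theorem, for almost every $e\in D$ the point $z(\tau)$ is regular for almost every $\tau$. Fix such an $e$. Call $\tau$ *good* if $z(\tau)\in G$, and let $b$ be the measure of the set of good $\tau$. We claim that

$$b\ge\frac{\epsilon}{16H_1}.\tag{10}$$

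Consider the Lipschitz function $\psi(\tau)=\ell_\tau(0)+\phi(z(\tau))$. By (8),

$$\min_{C_2}\ell_\tau\le\psi(\tau)\le\max_{C_1}\ell_\tau .$$

Let $\tau_0=2\eta/H_2\le1/16$ and $\tau_1=1-2\eta/H_1\ge15/16$. On $C_1$, inequality (9) gives

$$\ell_{\tau_0}\le\tau_0h_2+\eta+\tau_0(-\epsilon-h_2)_+ .$$

The right-hand side is at most $\eta$ if $h_2<-\epsilon$. Otherwise the point belongs to $R$, and the right-hand side is at most $\tau_0H_2+\eta=3\eta$. The symmetric argument applies on $C_2$. Hence

$$\psi(\tau_0)\le3\eta,\qquad\psi(\tau_1)\ge-3\eta.\tag{11}$$

When $z(\tau)$ is regular, write $\xi=\xi(z(\tau))$. Then $\psi(\tau)=\ell_\tau(\xi)$ and $\psi'(\tau)=h_1(\xi)+h_2(\xi)$. Consequently,

$$\tau\psi'=h_1(\xi)+\psi-e^\top(\xi-\xi^*),\qquad(1-\tau)\psi'=h_2(\xi)-\psi+e^\top(\xi-\xi^*).\tag{12}$$

If $\tau$ is good, then $\psi'(\tau)\le2H_1$. If it is not, then $V=\max\{-h_1(\xi),-h_2(\xi)\}>\epsilon$. In this case $1+\lambda(\xi)\le2V/\epsilon$, so (9) gives $|e^\top(\xi-\xi^*)|\le V/16$. If moreover $|\psi(\tau)|\le\epsilon/4$, one of the right-hand sides in (12) is at most $-\epsilon/2$, and therefore $\psi'(\tau)\le-\epsilon/2$.

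We distinguish two cases.

- Suppose that $|\psi|\le\epsilon/4$ throughout $[\tau_0,\tau_1]$. Integrating $\psi'$ and using (11) gives $-6\eta\le2H_1b-\frac\epsilon2(\frac78-b)$. Hence $b\ge\epsilon/(10H_1)$.
- Otherwise, by (11), there is a subinterval on which $\psi$ rises from $3\eta$ to $\epsilon/4$, or from $-\epsilon/4$ to $-3\eta$, while staying between these values. Only good $\tau$ contribute to this rise, so $2H_1b\ge\epsilon/4-3\eta=5\epsilon/32$.

In both cases (10) holds.

*Averaging over $D$.* For $\rho\in[1,2]$ and $e\in D$, we have $e/\rho\in D$. Since $G$ is a cone, (10) implies

$$J:=\int_1^2\!\int_D\int_0^1\mathbf 1_G\big(-\rho(1-\tau)a_1+\rho\tau a_2+e\big)\,d\tau\,de\,d\rho\ \ge\ \frac{\epsilon\operatorname{vol}(D)}{16H_1}.$$

The argument of $\mathbf 1_G$ always lies in $2B$. Substitute $s_1=\rho(1-\tau)$ and $s_2=\rho\tau$, with Jacobian $\rho\ge1$, and replace $e$ by $z=-s_1a_1+s_2a_2+e$. This yields

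$$J\le\int_{G\cap2B}\operatorname{area}\{(s_1,s_2)\in[0,2]^2:z+s_1a_1-s_2a_2\in D\}\,dz .$$

For fixed $z$ and $s_2$, two admissible values of $s_1$ differ by some $\Delta$ with $\Delta a_1\in2D$. Since $h_1$ has oscillation $H_1$ on $R$, this forces $|\Delta|H_1\le2\eta$. The area is therefore at most $4\eta/H_1=\epsilon/(8H_1)$. Comparing the two bounds on $J$ gives $\operatorname{vol}(G\cap2B)\ge\operatorname{vol}(D)/2$, which completes the proof. □
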